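# Safe Robust Domains of Attraction of $\ell_p$-Stable Sets in Discrete Time: A Short Proof of the Set-Based Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time uncertain system with continuous dynamics, a compact disturbance set, and an open safe set containing a compact, uniformly locally $\ell_p$-stable robust invariant set. Serry, Fitzsimmons, and Liu proved that its safe robust domain of attraction equals both the domain of uniform attraction and the set on which a set-based value function is finite. We give a short, self-contained proof under the same hypotheses. It uses one local estimate and one finite subcover, and needs no openness lemma, viability theory, or Hausdorff continuity. We also shorten the proofs of the accompanying results. A single truncation bound, uniform over all compact initial sets, gives continuity of the value functions, blow-up at the boundary, and openness of the domain. Uniqueness for the Bellman-type equations, under the original boundedness and limit conditions, follows by iterating them.

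*Index Terms:* Domains of attraction, uncertain systems, state constraints, value functions, Zubov equation.

## I. Introduction

A state lies in the safe robust domain of attraction (DOA) of a robust invariant set (RIS) if no disturbance can make its trajectory violate the constraints or fail to converge to that set. Zubov's method describes such domains as sublevel sets of value functions, which can then be approximated numerically. This paper concerns the proof that the description is exact for discrete-time uncertain systems.

Camilli, Grüne, and Wirth [2] extended Zubov's method to perturbed differential equations. In discrete time, Xue, Zhan, and Li [3] characterized the interior of the safe robust DOA of an exponentially stable equilibrium, for polynomial systems with bounded safe sets. Unperturbed systems with continuous dynamics and open safe sets were treated in [4]. Serry, Fitzsimmons, and Liu [1] then introduced value functions on compact sets and characterized the whole safe robust DOA of a compact, uniformly locally $\ell_p$-stable RIS. They require only continuous dynamics, a compact disturbance set, and an open safe set. Their construction was carried over to stabilization in [5].

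The main theorem of [1], stated there as Theorems 10 and 11 and Lemma 12, identifies the DOA with the domain of uniform attraction (DOUA) and with the set where the value function is finite. Its proof first shows that the DOUA is open, and then extends uniform attraction from points to balls and from balls to compact sets. A viability argument shows that the DOA is no larger. The value function is compared with the DOUA only after these steps.

We prove the same theorem by going directly from convergence of individual trajectories to finiteness of the value function. One finite subcover gives a time at which the entire reachable set is near the RIS, and a local estimate bounds the remaining cost. Uniform attraction then follows because the terms of a convergent series tend to zero. For the accompanying continuity results, we show that the truncations of the bounded value function converge uniformly on the whole space of compact sets. This replaces the separate interior and boundary arguments of [1], [4].

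Several ingredients are known. Compactness arguments that turn attraction into uniform attraction are classical: see Jiang and Wang [6] for globally stable discrete-time systems with disturbances, and Goebel and Teel [7] for hybrid inclusions. The local estimate and the deduction of attraction from finite cost appear in [1], as does the observation that staying away from the RIS has a cost proportional to the time spent. The multiplicative form of Zubov's equation is used for unperturbed continuous-time systems by Meng, Zhou, and Liu [8]. In that setting, Tang [9] proves uniform convergence of its iterates on a compact invariant state space, assuming exponential stability and a sufficiently large cost. Our contribution is the shorter argument and the truncation bound in the generality of [1]. No result of [1]–[9] is used in the proofs.

Sections II and III fix the notation and hypotheses. Section IV proves the main theorem, followed by the continuity and uniqueness results. Section V compares the proofs, and Section VI concludes.

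## II. Notation and preliminaries

We write $\mathbb R_+$ and $\mathbb Z_+$ for the nonnegative reals and integers. Fix a norm on $\mathbb R^n$, with closed unit ball $\mathbb B_n$. For $S\subseteq\mathbb R^n$, let $\mathcal K(S)$ be the family of nonempty compact subsets of $S$, with the Hausdorff metric.

The interval $[0,\infty]$ has its usual topology, and $e^{-\infty}:=0$. Thus $t\mapsto1-e^{-t}$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. We use the elementary fact that a countable product of compact metric spaces is compact and metrizable.

## III. Problem formulation

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be continuous and let $W\in\mathcal K(\mathbb R^m)$. The system is

$$
x_{k+1}=f(x_k,w_k),\qquad w_k\in W,\quad k\in\mathbb Z_+. \tag{1}
$$

The space of disturbance signals $\Pi:=W^{\mathbb Z_+}$ is compact in the product topology. Let $\varphi_x^\pi$ be the trajectory starting at $x$ under $\pi\in\Pi$. For each $k$, the map $(x,\pi)\mapsto\varphi_x^\pi(k)$ is continuous, being a finite composition of $f$ and coordinate projections. Hence, for $X\in\mathcal K(\mathbb R^n)$, the reachable sets

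$$
X_k:=\{\varphi_x^\pi(k):(x,\pi)\in X\times\Pi\}
$$

are compact. They are denoted $\mathcal R(X,k)$ in [1]. Put $F(X):=f(X,W)$. Since $w_k$ can be chosen independently of the earlier disturbances, $X_{k+1}=F(X_k)$. Therefore

$$
X_k=F^k(X),\qquad (X_j)_k=X_{j+k}. \tag{2}
$$

Fix an open safe set $\mathcal X\subseteq\mathbb R^n$ and a set $\mathcal A\in\mathcal K(\mathcal X)$ with $F(\mathcal A)\subseteq\mathcal A$. Write

$$
d(x):=\operatorname{dist}(x,\mathcal A),\qquad d(X):=\max_{x\in X}d(x).
$$

The following hypothesis, taken from [1], is in force throughout.

**Assumption 1 (Uniform local $\ell_p$ stability).** There are $r>0$, $M\ge1$, $p>0$, and $\lambda:[0,r]\times\mathbb Z_+\to\mathbb R_+$ with these properties:

1. $\lambda(s,k)$ is continuous and nondecreasing in $s$ and nonincreasing in $k$, with $\lambda(0,k)=0$ and $\lambda(s,0)\le s$.
2. $\sum_{k\ge0}\lambda(r,k)^p<\infty$.
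3. $d(\varphi_x^\pi(k))\le M\lambda(d(x),k)$ whenever $x\in\mathcal X$, $d(x)\le r$, $\pi\in\Pi$, and $k\in\mathbb Z_+$.

The safe robust DOA and DOUA are, respectively,

$$
\begin{aligned}
\mathcal D&:=\{x:\text{for every }\pi\in\Pi,\ \varphi_x^\pi(k)\in\mathcal X\text{ for all }k\text{ and }d(\varphi_x^\pi(k))\to0\},\\
\tilde{\mathcal D}&:=\{x:F^k(\{x\})\subseteq\mathcal X\text{ for all }k\text{ and }d(F^k(\{x\}))\to0\}.
\end{aligned}
$$

## IV. Value functions

We allow the same weights as [1]. Let $\alpha:\mathbb R^n\to\mathbb R_+$ be continuous, with

$$
\underline\alpha\,d(x)^{\bar p}\le\alpha(x)\le\overline\alpha\,d(x)^{\bar p}
$$

for constants $\underline\alpha,\overline\alpha>0$ and $\bar p\ge p$. Let $\gamma:\mathbb R^n\to[\underline\gamma,\infty]$, where $\underline\gamma>0$, be finite and continuous on $\mathcal X$ and infinite elsewhere, and let it tend to $\infty$ at every point of $\partial\mathcal X$. Equivalently, $\gamma$ is continuous as an extended-valued function and is finite exactly on $\mathcal X$.

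For $X\in\mathcal K(\mathbb R^n)$, set

$$
\Psi(X):=\Big(\max_X\gamma\Big)\Big(\max_X\alpha\Big),\qquad
\mathcal V(X):=\sum_{k=0}^\infty\Psi(X_k),\qquad
\mathcal W(X):=1-e^{-\mathcal V(X)}.
$$

At any point outside $\mathcal X$ we have $\gamma=\infty$ and $\alpha>0$, so the product $\infty\cdot0$ never occurs. With $c:=\underline\gamma\,\underline\alpha$, the definitions give

$$
\Psi(X)<\infty\iff X\subseteq\mathcal X,\qquad\quad \Psi(X)\ge c\,d(X)^{\bar p}. \tag{3}
$$

Let $\mathcal V_N(X):=\sum_{k<N}\Psi(X_k)$ and $\mathcal W_N:=1-e^{-\mathcal V_N}$. By (2),

$$
\mathcal V(X)=\mathcal V_N(X)+\mathcal V(X_N),\qquad N\in\mathbb Z_+. \tag{4}
$$

Assumption 1 enters the proofs only through the next estimate.

**Lemma 1.** There are $\rho>0$ and $\sigma:(0,\rho]\to\mathbb R_+$, with $\sigma(s)\to0$ as $s\to0$, such that every $X\in\mathcal K(\mathbb R^n)$ and $s\in(0,\rho]$ with $d(X)\le s$ satisfy

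$$
d(X_k)\le Ms\quad\text{for all }k,\qquad\qquad \mathcal V(X)\le\sigma(s).
$$

*Proof.* As $\mathcal A$ is compact and $\mathcal X$ is open, we can choose $\rho\in(0,r]$ so that the compact set $B:=\{x:d(x)\le M\rho\}$ lies in $\mathcal X$. If $d(X)\le s\le\rho$, then $X\subseteq B$, and Assumption 1 gives $d(X_k)\le M\lambda(s,k)\le Ms$. Hence $X_k\subseteq B$ for all $k$, and

$$
\mathcal V(X)\le\sigma(s):=\overline\alpha M^{\bar p}\Big(\max_B\gamma\Big)\sum_{k=0}^\infty\lambda(s,k)^{\bar p}.
$$

Each term of this series tends to zero with $s$, and the terms are dominated by the summable sequence $r^{\bar p-p}\lambda(r,k)^p$. Thus $\sigma$ is finite and $\sigma(s)\to0$. ∎

We can now prove the main theorem.

**Theorem 2.** Under the hypotheses of Section III, the following are equivalent for every $X\in\mathcal K(\mathbb R^n)$:

- (i) $X\subseteq\mathcal D$.
- (ii) $\mathcal V(X)<\infty$, or equivalently $\mathcal W(X)<1$.
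- (iii) $X_k\subseteq\mathcal X$ for all $k$, and $d(X_k)\to0$.

In particular, taking singletons,

$$
\mathcal D=\tilde{\mathcal D}=\{x:\mathcal V(\{x\})<\infty\}=\{x:\mathcal W(\{x\})<1\}.
$$

*Proof.* (i)⇒(ii). The open sets

$$
\{(x,\pi):d(\varphi_x^\pi(j))<\rho/M\},\qquad j\in\mathbb Z_+,
$$

cover the compact space $X\times\Pi$, so for some $N$ those with $j\le N$ already cover it. Every trajectory from $X$ is therefore within $\rho/M$ of $\mathcal A$ at some time $j\le N$. By Lemma 1, applied to $\{\varphi_x^\pi(j)\}$, it is within $\rho$ of $\mathcal A$ at time $N$. Thus $d(X_N)\le\rho$, and (4) and Lemma 1 give

$$
\mathcal V(X)\le\mathcal V_N(X)+\sigma(\rho).
$$

This is finite by (3), since (i) places every $X_k$ in $\mathcal X$.

(ii)⇒(iii). The terms $\Psi(X_k)$ of a convergent series are finite and tend to zero. Apply (3).

(iii)⇒(i). Every trajectory from $X$ lies in $X_k$ at time $k$. ∎

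### A. Properties of the value functions

The finite sums $\mathcal V_N$ are handled by a special case of Berge's maximum theorem.

**Lemma 3 (proved in the Appendix).** If $g:\mathbb R^n\to[0,\infty]$ is continuous and $k\in\mathbb Z_+$, then $X\mapsto\max_{X_k}g$ is continuous from $\mathcal K(\mathbb R^n)$ to $[0,\infty]$.

The passage to the infinite sum does not depend on where $X$ lies relative to $\mathcal D$.

**Theorem 4.** Under the hypotheses of Section III, for all $X\in\mathcal K(\mathbb R^n)$, $N\in\mathbb Z_+$, and $s\in(0,\rho]$,

$$
0\le\mathcal W(X)-\mathcal W_N(X)\le\max\big\{\sigma(s),\,e^{-cNs^{\bar p}}\big\}. \tag{5}
$$

Consequently, $\mathcal W_N\to\mathcal W$ uniformly, and both $\mathcal W:\mathcal K(\mathbb R^n)\to[0,1]$ and $\mathcal V:\mathcal K(\mathbb R^n)\to[0,\infty]$ are continuous.

*Proof.* By (4),

$$
\mathcal W(X)-\mathcal W_N(X)=e^{-\mathcal V_N(X)}\,\mathcal W(X_N),
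$$

and both factors lie in $[0,1]$. If $d(X_k)\le s$ for some $k<N$, then (4) and Lemma 1 give

$$
\mathcal W(X_N)\le\mathcal V(X_N)\le\mathcal V(X_k)\le\sigma(s).
$$

Otherwise $\mathcal V_N(X)\ge cNs^{\bar p}$ by (3). This proves (5). Choosing $s$ small and then $N$ large gives uniform convergence.

By Lemma 3, both factors of $\Psi(X_k)$ are continuous in $X$. So is their product, because it is never of the form $\infty\cdot0$. Hence each $\mathcal W_N$ is continuous, and so are the uniform limit $\mathcal W$ and $\mathcal V=-\ln(1-\mathcal W)$. ∎

**Corollary 1.** Under the same hypotheses, $\mathcal D$ is open, and $\mathcal V$ is finite and continuous on $\mathcal K(\mathcal D)$. If $X\in\mathcal K(\mathbb R^n)$ meets $\partial\mathcal D$, then $\mathcal V(Y)\to\infty$ as $Y\to X$.

*Proof.* By Theorems 2 and 4, $\mathcal D=\{x:\mathcal W(\{x\})<1\}$ is open, and $\mathcal V$ is continuous everywhere and finite exactly on $\mathcal K(\mathcal D)$. A set meeting $\partial\mathcal D$ is not contained in the open set $\mathcal D$, so its value is $\infty$. ∎

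### B. Bellman-type equations

With $\xi:=1-e^{-\Psi}$, the two equations of [1] are

$$
v(X)=\Psi(X)+v(F(X)), \tag{6}
$$

$$
u(X)-u(F(X))=\xi(X)\big(1-u(F(X))\big). \tag{7}
$$

By (4) and Theorem 2, $F$ maps $\mathcal K(\mathcal D)$ into itself, so the equations can also be posed there.

**Theorem 5.** Under the hypotheses of Section III, $\mathcal V$ solves (6) and $\mathcal W$ solves (7) on $\mathcal K(\mathbb R^n)$. Both $\mathcal V(X_k)$ and $\mathcal W(X_k)$ tend to zero whenever $d(X_k)\to0$. Conversely:

- (a) If $v:\mathcal K(\mathcal D)\to\mathbb R$ solves (6), and $v(X_k)\to0$ for every $X\in\mathcal K(\mathcal D)$, then $v=\mathcal V$ on $\mathcal K(\mathcal D)$.
- (b) If $u:\mathcal K(\mathbb R^n)\to\mathbb R$ is bounded and solves (7), and $u(X_k)\to0$ for every $X\in\mathcal K(\mathcal D)$, then $u=\mathcal W$.

*Proof.* Equation (7) rearranges to

$$
1-u(X)=e^{-\Psi(X)}\big(1-u(F(X))\big). \tag{8}
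$$

Thus (4) with $N=1$ shows that $\mathcal V$ and $\mathcal W$ are solutions, and Lemma 1 gives the stated limits. For the converse, iterate (6) and (8):

$$
v(X)=\mathcal V_N(X)+v(X_N),\qquad\quad 1-u(X)=e^{-\mathcal V_N(X)}\big(1-u(X_N)\big).
$$

Let $N\to\infty$. If $X\subseteq\mathcal D$, we obtain $v(X)=\mathcal V(X)$ and $u(X)=\mathcal W(X)$. If $X\not\subseteq\mathcal D$, then $\mathcal V_N(X)\to\infty$ by Theorem 2, and boundedness of $u$ gives $u(X)=1=\mathcal W(X)$. ∎

**Remark 1.** In [1], the limit conditions are imposed whenever $d(X_k)\to0$. By Theorem 2 they imply those in (a) and (b), so both uniqueness theorems of [1] are included. For $X\subseteq\mathcal X$, multiplying (8) by $e^{\Psi(X)}$ gives the alternative equation of [1, Theorem 20]:

$$
u(X)-u(F(X))=\big(e^{\Psi(X)}-1\big)\big(1-u(X)\big).
$$

**Remark 2.** The Lyapunov properties follow as in [1]. By definition, $\mathcal V$ is monotone under inclusion. By (3) and the invariance of $\mathcal A$, it vanishes exactly on $\mathcal K(\mathcal A)$. For $x\in\mathcal D\setminus\mathcal A$,

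$$
\sup_{w\in W}\mathcal V(\{f(x,w)\})\le\mathcal V(F(\{x\}))=\mathcal V(\{x\})-\Psi(\{x\})<\mathcal V(\{x\}).
$$

Applying $t\mapsto1-e^{-t}$ gives monotonicity, positive definiteness, and strict decrease for $\mathcal W$.

## V. Comparison with the original proof

Table I matches the results above with the steps used in [1].

**Table I.** Steps used for each result.

| Result | In [1] | Here |
|---|---|---|
| DOA, DOUA, and finite-value set coincide | Hausdorff continuity of reachable sets (Lemmas 3, 5); openness (Lemma 6); attraction of balls and compact sets (Lemmas 7, 8); a cited viability criterion (Theorem 10); series estimates (Theorem 11, Lemma 12) | One series estimate and one finite subcover (Lemma 1, Theorem 2) |
| Continuity and boundary blow-up | Continuity of maxima (Lemma 15); an interior estimate (Theorem 16); a boundary argument with subsequences of entry times (Theorem 17) | Continuity of maxima and the bound (5) |
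| Uniqueness | A sign lemma (Lemma 21); telescoping (Theorem 22); a four-case argument (Theorem 23) | Iteration of (6) and (8) |

The saving in the first row comes from never perturbing the initial set. To prove openness first, one must keep nearby reachable sets safe, which calls for safety margins and Hausdorff continuity. In Theorem 2, all the trajectories concerned are safe by hypothesis, and the covering sets do not involve $\mathcal X$. Nor is a general uniform-attraction theorem of the kind in [6], [7] needed, since reaching one fixed neighborhood of $\mathcal A$ already makes the series converge.

## VI. Conclusion

For continuous dynamics, compact disturbance sets, open safe sets, and compact uniformly locally $\ell_p$-stable RISs, the characterization of [1] follows from a local cost estimate and the compactness of $X\times\Pi$. The splitting identity (4) then yields continuity and the Bellman-type equations. The bound (5) also quantifies the finite-horizon truncation used to generate training data in [1], provided the reachable sets are exact. It does not cover errors from sampling those sets or from neural network approximation.

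## Appendix: Proof of Lemma 3

After composing $g$ with $t\mapsto1-e^{-t}$, we may assume that it is real-valued. Fix $X\in\mathcal K(\mathbb R^n)$. The function $h(x,\pi):=g(\varphi_x^\pi(k))$ is uniformly continuous on the compact space $(X+\mathbb B_n)\times\Pi$. Given $\varepsilon>0$, choose $\delta\in(0,1]$ such that $|h(x,\pi)-h(y,\pi)|\le\varepsilon$ on this space whenever $\|x-y\|\le\delta$.

If $Y\in\mathcal K(\mathbb R^n)$ is within Hausdorff distance $\delta$ of $X$, then each point of either set is within $\delta$ of a point of the other. Hence $\max_{X_k}g=\max_{X\times\Pi}h$ and $\max_{Y_k}g=\max_{Y\times\Pi}h$ differ by at most $\varepsilon$. ∎
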